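# The K-User Combination Network with Two Groupcast Messages: Capacity under Independence or Symmetry and the Limits of Rate-Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two messages are to be sent over a $K$-receiver combination network, each to an arbitrary group of receivers. The receivers that want only one message form two classes of *common* receivers. The capacity region is found for every $K$, provided that each class is independent of the other receivers (the link capacities factor), is exchangeable, or has at most two members. It is given by a linear program and is achieved by rate-splitting and superposition coding with a single coding distribution. The result covers all symmetric combination networks. It also covers the erasure broadcast channel with independent erasures of arbitrary probabilities, when all terminals know the current erasure pattern. Under the same conditions, it extends to any number of messages if each receiver wants all but at most one of them. For the scalar fading Gaussian broadcast channel, with gains known to all terminals and exchangeable within each class, it gives the capacity region to within five bits per message.

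Some condition on the network is needed. We construct a combination network with three common receivers on which the inner bound of Salman and Varanasi, taken over all coding distributions, falls short of capacity. This disproves their conjecture. For given class sizes, their bound is therefore tight on all combination networks, with any number of private receivers, if and only if neither class has more than two members.

## I. Introduction

We consider a broadcast channel (BC) that must carry each of two independent messages to its own group of receivers. The groups may be disjoint, overlapping or nested. A receiver is called *private* if it wants both messages and *common* otherwise. With two receivers and nested groups, the capacity region was found by Körner and Marton [2]. Their superposition scheme already fails to be optimal for three receivers [3], [4].

The combination network [5] isolates the combinatorial part of the problem. It offers the transmitter one noiseless link to each subset of the receivers. Grokop and Tse [6] obtained its capacity region for up to three receivers. For any $K$, Tian [7] treated networks whose link capacities depend only on the number of receivers reached, under the same symmetry restriction on the message rates. Salimi, Liu and Cui [8] recovered these converses from generalized cut-set bounds. Romero and Varanasi [9] recovered the achievability results from an inner bound for the general discrete memoryless (DM) BC; see also [10].

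For two nested messages, Saeedi Bidokhti, Prabhakaran and Diggavi [11] proved that rate-splitting with linear superposition coding is optimal for two common receivers. They also settled the case of three, by adding either a pre-encoder or block Markov coding. Salman and Varanasi [1] gave a rate-splitting inner bound for the DM BC with two arbitrary groups. They showed that it is tight on the combination network in three cases, each having at most two common receivers, and later treated the four-message diamond set [12]. Apart from the case of symmetric rates, all of these capacity results allow at most three receivers that do not want every message.

The concluding question of [1] is whether its inner bound is the capacity region of the combination network for any two groups. For nested messages with three common receivers, it is conjectured there that the answer is yes.

The question also has a wireless interpretation. If the link capacities sum to one, they are the probabilities of the reception patterns of an erasure BC whose state is known at the transmitter. Multicast over channels with such state information is commonly handled by opportunistic scheduling (see, e.g., [13]). The basic model has many receivers with independent erasures, and the results above do not reach it.

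### A. Main Contributions

Theorem 1 shows that rate-splitting achieves capacity, for two arbitrary groups of any sizes, whenever each class of common receivers is independent, exchangeable, or of size at most two. No symmetry is required of the private receivers, and no symmetry at all is required in the independent case. The same conclusion holds on every network if one message has a single receiver. Corollary 1 gives the resulting capacity region of the erasure BC with independent erasures and a state known to all terminals. Theorem 2 gives a five-bit approximation for Gaussian fading that is exchangeable within each class.

The converse avoids Fourier–Motzkin elimination. We associate one polymatroid with each message of an arbitrary code, and then construct the split rates from these polymatroids. The idea of writing an entropic outer bound in the shape of the inner bound is from [11]. The construction uses the greedy bases of Edmonds [14] and, in the independent case, the lexicographically optimal base of Fujishige [15].

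Theorem 3 answers the general question of [1] in the negative and disproves the conjecture for three common receivers. Corollary 3 then identifies the class sizes for which the inner bound is always tight. We do not determine the capacity region of networks that satisfy none of the conditions of Theorem 1.

Section II contains the model and the tools. Inner and outer bounds are derived in Section III and matched in Section IV. Section V treats erasure and fading channels, and Section VI gives the counterexample.

## II. System Model and Preliminaries

### A. System Model

Allowing more than two messages costs nothing in the proofs, so we do so. Let $M_1,\dots,M_m$ be independent uniform messages of rates $R_1,\dots,R_m$. Message $M_i$ is wanted by the nonempty group $S_i\subseteq[1:K]$. We call $N_i=[1:K]\setminus S_i$ the $i$th *class*, and assume throughout that

$$N_1,\dots,N_m\ \text{ are pairwise disjoint.}\tag{1}$$

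For $m=2$, this only says that every receiver wants some message, so it is no restriction.

The network has a link of capacity $C_S\ge 0$ for each nonempty $S\subseteq[1:K]$. In a code of length $n$, this link carries a function $V_S$ of the messages that takes at most $2^{nC_S}$ values. Receiver $j$ observes $Y_j=(V_S:j\in S)$. The capacity region is the closure of the set of rate tuples achievable with vanishing average error probability.

**Definition 1.** The class $N_i$ is *independent* if there are nonnegative functions $\nu,\mu$ such that
$$C_S=\nu(S\cap N_i)\,\mu(S\setminus N_i)\qquad\text{for all } S\neq\emptyset .$$
It is *exchangeable* if $C_{\pi(S)}=C_S$ for all $S$ and every permutation $\pi$ that moves only elements of $N_i$.

The function $\nu$ is arbitrary, so the members of an independent class may be dependent among themselves.

Families of sets are written in sans-serif. A *down-set* is closed under taking subsets within the ambient family, and an *up-set* is closed under taking supersets. Both may be empty. The smallest down-set containing $\mathsf B$ is ${\downarrow}\mathsf B$. For a weight function $r$, we write $r(\mathsf B)=\sum_{T\in\mathsf B}r(T)$.

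Let $\mathsf T_i$ be the family of all subsets of $N_i$, including $\emptyset$, and put
$$\mathsf A_{ij}=\{T\in\mathsf T_i: j\in S_i\cup T\}.$$
Thus $\mathsf A_{ij}=\mathsf T_i$ if receiver $j$ wants $M_i$. For families $\mathsf D_i\subseteq\mathsf T_i$, define
$$\kappa_j(\mathsf D_1,\dots,\mathsf D_m)=\sum\{C_S:\ j\in S,\ \ S\cap N_i\in\mathsf D_i\text{ for at least one }i\}.$$

### B. The Inner Bound of Salman and Varanasi

Let $m=2$ and let each $2^{C_S}$ be an integer, so that the network is a DM BC with input $X=(V_S)_S$. We state [1, Theorem 1] with its largest message set expansion, which gives the largest region.

Choose split rates $r_i(T)\ge0$, $T\in\mathsf T_i$, with $r_i(\mathsf T_i)=R_i$. Let $\hat R_S$ be the sum of those $r_i(T)$ for which $S_i\cup T=S$. Choose discrete random variables $Q$ and $(U_S)_{S\ne\emptyset}$ with joint law
$$P_Q\prod_S P_{U_S\mid Q,\,(U_{S'}:\,S'\supsetneq S)},\tag{2}$$
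and let $X$ be a function of them. With $\mathsf W_j=\{S:j\in S\}$, the requirement is that
$$\sum_{S\in\mathsf B}\hat R_S\le I(U_{\mathsf B};Y_j\mid U_{\mathsf W_j\setminus\mathsf B},Q).\tag{3}$$
For a private receiver $j$, this must hold for every down-set $\mathsf B$ of $\mathsf W_j$. For a receiver that wants only $M_i$, it must hold for those down-sets that contain $S_i$. We write $\mathcal R_{\rm SV}$ for the closure of the set of rate pairs obtained in this way.

### C. Some Polymatroid Theory

A *polymatroid* on a finite set $\mathsf T$ is a nondecreasing submodular function $h$ on its subsets with $h(\emptyset)=0$. A *base* is a function $r:\mathsf T\to[0,\infty)$ such that $r(\mathsf L)\le h(\mathsf L)$ for all $\mathsf L\subseteq \mathsf T$, with equality for $\mathsf L=\mathsf T$. A set for which equality holds is *tight*. We use three standard facts [14].

- **(P1)** The tight sets of a base are closed under union and intersection.
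- **(P2)** For any chain of subsets, some base makes all of them tight.
- **(P3)** If $\nu\ge0$ and $h(\mathsf T)-h(\mathsf T\setminus\mathsf D)\le\nu(\mathsf D)$ for all $\mathsf D$, then some base satisfies $r\le\nu$.

Part (b) of the next lemma is due to Fujishige [15].

**Lemma 1.** Let $h$ be a polymatroid on $\mathsf T$.

(a) If $\mathsf L$ is tight for a base $r$, then $r(\mathsf A\setminus\mathsf L)\le h(\mathsf A)-h(\mathsf A\cap\mathsf L)$ for every $\mathsf A$.

(b) Let $\nu\ge0$, and suppose that $h(\{T\})=0$ whenever $\nu(T)=0$. Then there is a base $r$ such that $\mathsf L_\beta=\{T:r(T)\le\beta\nu(T)\}$ is tight for every $\beta\ge0$.

*Proof.* For (a), we have
$$r(\mathsf A\setminus\mathsf L)=r(\mathsf A\cup\mathsf L)-r(\mathsf L)\le h(\mathsf A\cup\mathsf L)-h(\mathsf L)\le h(\mathsf A)-h(\mathsf A\cap\mathsf L).$$

For (b), take a base that minimizes $\sum_{\nu(T)>0}r(T)^2/\nu(T)$. It vanishes wherever $\nu$ does. Let $T\in\mathsf L_\beta$ and $T'\notin\mathsf L_\beta$. We claim that some tight set contains $T$ but not $T'$. If $\nu(T)=0$, then $\{T\}$ is such a set. Otherwise $r(T)/\nu(T)<r(T')/\nu(T')$. If no such set existed, moving a small mass from $T'$ to $T$ would give a base with a smaller objective value. Now intersect these tight sets over $T'$, take the union over $T$, and apply (P1). ∎

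## III. An Achievable Polytope and an Outer Bound

Let $\mathcal R(C)$ be the set of rate tuples for which there are $r_i:\mathsf T_i\to[0,\infty)$ with $r_i(\mathsf T_i)=R_i$ and
$$\sum_{i=1}^m r_i(\mathsf D_i\cap\mathsf A_{ij})\le\kappa_j(\mathsf D_1,\dots,\mathsf D_m)\tag{4}$$
for every receiver $j$ and all down-sets $\mathsf D_i\subseteq\mathsf T_i$. This polytope comes from the up-set rate-splitting scheme of [9], [10], [1]. We include a direct proof that also covers arbitrary real capacities.

**Proposition 1.** The capacity region contains $\mathcal R(C)$. In the setting of Section II-B, $\mathcal R(C)\subseteq\mathcal R_{\rm SV}$.

*Proof.* Fix $\delta\in(0,1)$ and split $M_i$ into sub-messages $M_{i,T}$ of $\lfloor n(1-\delta)r_i(T)\rfloor$ bits. Let $V_S$ be a uniformly random function, with $\lfloor nC_S\rfloor$ output bits, of all the $M_{i,T}$ for which $S\cap N_i\subseteq T$. Choose these functions independently.

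The observation $Y_j$ depends only on the sub-messages with $T\in\mathsf A_{ij}$, and receiver $j$ decodes all of them. Consider a false candidate that is wrong exactly on the families $\mathsf B_i\subseteq\mathsf A_{ij}$. It agrees with $Y_j$ with probability $2^{-n\kappa_j({\downarrow}\mathsf B_1,\dots,{\downarrow}\mathsf B_m)+O(1)}$. There are at most $2^{n(1-\delta)\sum_i r_i(\mathsf B_i)}$ such candidates, and $\sum_i r_i(\mathsf B_i)>0$ if there are any. By (4) and the union bound, the error probability vanishes.

For the second assertion, let $Q$ be constant and let the $U_S=V_S$ be independent and uniform. Given a down-set $\mathsf B$ of $\mathsf W_j$, put $\mathsf B_i=\{T\in\mathsf T_i:S_i\cup T\in\mathsf B\}$. Then
$$\sum_{S\in\mathsf B}\hat R_S=r_1(\mathsf B_1)+r_2(\mathsf B_2)\le\kappa_j({\downarrow}\mathsf B_1,{\downarrow}\mathsf B_2)\le\sum_{S\in\mathsf B}C_S,$$
which is (3). ∎

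**Proposition 2.** Suppose that $(R_1,\dots,R_m)$ is achievable, where each link may even carry $nC_S+o(n)$ bits. Then there are polymatroids $h_i$ on $\mathsf T_i$ with
$$h_i(\mathsf T_i)=R_i,\qquad h_i(\{T\})\le\sum_{S:\,S\cap N_i=T}C_S,\tag{5}$$
such that the functions $g_{ij}(\mathsf D)=h_i(\mathsf A_{ij})-h_i(\mathsf A_{ij}\setminus\mathsf D)$ satisfy
$$\sum_{i=1}^m g_{ij}(\mathsf D_i)\le\kappa_j(\mathsf D_1,\dots,\mathsf D_m)\tag{6}$$
for every $j$ and **all** families $\mathsf D_i\subseteq\mathsf T_i$.

*Proof.* Let $M_{-i}$ denote all the messages other than $M_i$. For $\mathsf L\subseteq\mathsf T_i$, set
$$V[i,\mathsf L]=(V_S:S\cap N_i\in\mathsf L),\qquad h_i^{(n)}(\mathsf L)=\tfrac1nH(V[i,\mathsf L]\mid M_{-i}).$$
These polymatroids are bounded, so they converge along a subsequence to polymatroids $h_i$. The links are functions of the messages, and some receiver decodes $M_i$. Fano's inequality and the link sizes therefore give (5).

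Fix $j$ and the families $\mathsf D_i$. Let $W$ consist of the links $V_S$ with $j\in S$ and $S\cap N_i\notin\mathsf D_i$ for every $i$. The other links in $Y_j$ have total capacity $\kappa_j$. Moreover, $W$ is part of $V[i,\mathsf A_{ij}\setminus\mathsf D_i]$ for every $i$. Let $I=\{i:j\in S_i\}$. By Fano's inequality and the chain rule,
$$\begin{aligned}
n\kappa_j+o(n)&\ge H(Y_j,M_I\mid W)\\
&\ge\sum_{i\in I}H(M_i\mid W,M_{-i})+H(Y_j\mid W,M_I).
\end{aligned}$$
For $i\in I$,
$$H(M_i\mid W,M_{-i})\ge H\big(V[i,\mathsf T_i]\,\big|\,V[i,\mathsf T_i\setminus\mathsf D_i],M_{-i}\big)=n\,g_{ij}(\mathsf D_i)+o(n).$$
By (1), at most one index $k$ lies outside $I$. If there is one, then $M_I=M_{-k}$ and $Y_j=V[k,\mathsf A_{kj}]$, so that
$$H(Y_j\mid W,M_I)\ge H\big(V[k,\mathsf A_{kj}]\,\big|\,V[k,\mathsf A_{kj}\setminus\mathsf D_k],M_{-k}\big)=n\,g_{kj}(\mathsf D_k)+o(n).$$
Dividing by $n$ and passing to the limit gives (6). ∎

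## IV. Capacity Regions for the Combination Network

**Theorem 1.** Assume (1), and suppose that each class $N_i$ is independent, is exchangeable, or has at most two members. Different classes may meet different conditions. Then the capacity region is $\mathcal R(C)$.

The same conclusion holds for arbitrary link capacities if $m=2$ and one of the two messages has a single receiver.

*Proof.* Achievability is Proposition 1. For the converse, we take the polymatroids of Proposition 2 and construct split rates that satisfy (4). Assign to each class one condition that it meets. A class with at most one member is treated as exchangeable.

*Step 1: Symmetrization.* Suppose that $N_i$ is exchangeable, and let $\pi$ permute $N_i$. Apply (6) at receiver $\pi(j)$ with $\pi(\mathsf D_i)$ in place of $\mathsf D_i$. The right side is unchanged. By (1), so are the terms belonging to the other messages. Hence (5) and (6) also hold with $h_i\circ\pi$ in place of $h_i$. Averaging over $\pi$, we may assume that $h_i$ is permutation invariant.

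*Step 2: Reduction to one message at a time.* Fix $i$, a receiver $j$, and arbitrary families $\mathsf D_k$ for $k\ne i$. Write $\mathsf A=\mathsf A_{ij}$. As a function of $\mathsf D_i$,
$$\kappa_j=\text{constant}+w(\mathsf D_i\cap\mathsf A),$$
where, for $T\in\mathsf A$,
$$w(T)=\sum\{C_S:\ j\in S,\ S\cap N_i=T,\ S\cap N_k\notin\mathsf D_k\text{ for all }k\ne i\}.\tag{7}$$

We shall construct a single $r_i\ge0$ of total mass $R_i$ with the following property. For every choice of $j$ and $(\mathsf D_k)_{k\ne i}$, and every down-set $\mathsf D\subseteq\mathsf T_i$, there is a family $\mathsf D'\subseteq\mathsf T_i$ such that
$$w(\mathsf D\cap\mathsf A)-r_i(\mathsf D\cap\mathsf A)\ \ge\ w(\mathsf D'\cap\mathsf A)-g_{ij}(\mathsf D').\tag{8}$$

This suffices. Start with the right side of (4) minus its left side. For $i=1,\dots,m$ in turn, replace $\mathsf D_i$ by $\mathsf D_i'$ and the term $r_i(\mathsf D_i\cap\mathsf A_{ij})$ by $g_{ij}(\mathsf D_i')$. By (8), no replacement increases the difference. The final difference is nonnegative by (6), so the original one was too.

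*Step 3: An independent class.* By (1), the conditions on $S\cap N_k$ in (7) involve only $S\setminus N_i$. The condition $j\in S$ also involves only $S\setminus N_i$ if $j\notin N_i$, and it is automatic for $T\in\mathsf A$ if $j\in N_i$. The factorization of $C_S$ therefore gives
$$w(T)=\beta\nu(T)\qquad(T\in\mathsf A)$$
for some $\beta\ge0$. The receiver and the other families affect these weights only through the scalar $\beta$.

By (5), Lemma 1(b) applies to $h_i$ and $\nu$. Let $r_i$ be the base that it provides, and put $\mathsf D'=\mathsf T_i\setminus\mathsf L_\beta$. This family collects exactly the negative values of $\beta\nu(T)-r_i(T)$. It therefore minimizes the left side of (8) over all families $\mathsf D$. Since $\mathsf L_\beta$ is tight, Lemma 1(a) gives $r_i(\mathsf D'\cap\mathsf A)\le g_{ij}(\mathsf D')$. This proves (8), even when $\mathsf D$ is not a down-set.

*Step 4: An exchangeable class.* By (P2), there is a base for which all the families $\{T:|T|\ge b\}$ are tight. Let $r_i$ be its average over the permutations of $N_i$. Since $h_i$ is invariant, $r_i$ is again a base for which these families are tight.

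Let $F(\mathsf D)$ denote the left side of (8). Because $F$ is additive over the members of $\mathsf D$, the union of two minimizing down-sets is also a minimizer. Hence there is a largest minimizing down-set $\mathsf D^*$.

The function $F$ is invariant under the permutations of $N_i$ that fix $j$, and so $\mathsf D^*$ is invariant too. These permutations act transitively on the members of $\mathsf A$ of any given size. As $\mathsf D^*$ is a down-set, it follows that
$$\mathsf D^*\cap\mathsf A=\mathsf D'\cap\mathsf A,\qquad \mathsf D'=\{T:|T|<b\},$$
for some $b$. Thus $F(\mathsf D)\ge F(\mathsf D')$ for every down-set $\mathsf D$. The complement of $\mathsf D'$ is tight, so Lemma 1(a) again gives (8).

*Step 5: A class with two members.* Let $N_i=\{a,b\}$. Write $h=h_i$, $\mathsf A_a=\mathsf A_{ia}$, $\mathsf A_b=\mathsf A_{ib}$ and $u=h(\mathsf A_a\cup\mathsf A_b)$. Set
$$\begin{aligned}
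r_i(\emptyset)&=R_i-u, & r_i(\{a\})&=u-h(\mathsf A_b),\\
r_i(\{b\})&=u-h(\mathsf A_a), & r_i(\{a,b\})&=h(\mathsf A_a)+h(\mathsf A_b)-u.
\end{aligned}$$
These numbers are nonnegative. The set functions $r_i$ and $h$ agree on $\emptyset$, $\mathsf A_a$, $\mathsf A_b$, $\mathsf A_a\cup\mathsf A_b$ and $\mathsf T_i$. The only other up-set is $\mathsf A_a\cap\mathsf A_b$, on which $r_i\ge h$ by submodularity. For a down-set $\mathsf D$, the family $\mathsf A\setminus\mathsf D$ is an up-set, and hence
$$r_i(\mathsf D\cap\mathsf A)=r_i(\mathsf A)-r_i(\mathsf A\setminus\mathsf D)\le g_{ij}(\mathsf D).\tag{9}$$
So (8) holds with $\mathsf D'=\mathsf D$. This completes the proof of the first assertion.

*Step 6: A message with a single receiver.* Let $m=2$ and $S_1=\{k\}$, so that $N_2\subseteq\{k\}$. The up-sets of $\mathsf T_2$ form a chain. Let $r_2$ be a base that makes them all tight. Then (9) holds for $i=2$.

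Put $\nu(T)=C_{T\cup\{k\}}$. Inequality (6) at receiver $k$, with $\mathsf D_2$ empty, is the hypothesis of (P3). So $h_1$ has a base $r_1\le\nu$.

We verify (4). If $\mathsf D_2=\mathsf T_2$, it follows from $r_1(\mathsf A_{1j})\le h_1(\mathsf A_{1j})$, (9), and (6) for $(\mathsf T_1,\mathsf T_2)$. Otherwise $N_2\notin\mathsf D_2$, so no link containing $k$ is counted in $\kappa_j(\emptyset,\mathsf D_2)$. Then
$$\kappa_j(\mathsf D_1,\mathsf D_2)\ge\nu(\mathsf D_1\cap\mathsf A_{1j})+\kappa_j(\emptyset,\mathsf D_2)\ge r_1(\mathsf D_1\cap\mathsf A_{1j})+r_2(\mathsf D_2\cap\mathsf A_{2j}).$$
∎

**Remark 1 (Symmetric networks).** If $C_S$ depends only on $|S|$, every class is exchangeable. Theorem 1 thus gives the capacity region of the networks of [7] for any two groups. By Step 4, one may take $r_i(T)$ to depend only on $|T|$ and check only the down-sets $\{T:|T|<b\}$. This leaves at most $K+2$ split rates and $O(K^3)$ inequalities.

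**Remark 2 (Arbitrary link capacities).** With no condition on $C$, Theorem 1 contains the three combination network capacity results of [1]. It also covers every pair of groups when $K=4$, and nested messages with one private receiver and any number of common receivers. A further case is the set of all $K+1$ messages intended for at least $K-1$ receivers.

## V. Erasure and Fading Broadcast Channels

Consider a channel with an i.i.d. state whose current value is known to all terminals. In each slot, the state specifies a finite number of input bits and the set of receivers that gets each bit. Let $C_S<\infty$ be the mean number of bits per slot that reach exactly the set $S$.

**Lemma 2.** If $C$ and the groups satisfy the hypotheses of Theorem 1, this channel has capacity region $\mathcal R(C)$.

*Proof.* For achievability, take a network code of length $\lfloor(1-\delta)n\rfloor$. Place the bits of each $V_S$ in a queue, and serve that queue whenever an input bit reaches exactly $S$. By the law of large numbers, all queues empty within $n$ slots with probability tending to one.

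For the converse, note that with probability tending to one, at most $nC_S+o(n)$ bits reach exactly $S$, for every $S$. So for each $n$ we can fix a state sequence with this property in such a way that the conditional error probability vanishes. This gives network codes to which Proposition 2 applies. The converse proof of Theorem 1 used only that proposition. ∎

### A. Independent Erasures

**Corollary 1.** Suppose that each transmitted bit reaches receiver $j$ with probability $p_j$, independently across receivers and slots, and that all terminals know the current reception pattern. For any two groups, and more generally under (1), the capacity region is $\mathcal R(C)$ with
$$C_S=\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j).$$

*Proof.* Every class is independent, so Lemma 2 applies. ∎

For nested messages, the split rates can be eliminated for any number of receivers.

**Corollary 2.** In Corollary 1, let $m=2$, $S_2=[1:K]$ and $N_1\neq\emptyset$. Put $p_*=\min_{j\in S_1}p_j$, and let $T$ be the random set of common receivers that get a given bit. The capacity region consists of the nonnegative pairs with $R_1+R_2\le p_*$ and
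$$\beta R_1+R_2\le\sum_{j\in N_1}\alpha_jp_j+p_*\,\mathbb E\Big(\beta-\sum_{j\in T}\alpha_j\Big)^+\tag{10}$$
for every $\beta\ge0$ and every probability vector $\alpha$ on $N_1$.

*Proof.* Let $\nu$ be the law of $T$. By Step 3, we may impose (4) for all families $\mathsf D_1$, and not only for down-sets. With $\mathsf D_2$ empty, the private receivers then require $r_1\le p_*\nu$, and the conditions at the common receivers follow from this. With $\mathsf D_2=\mathsf T_2$, the conditions reduce to $R_2+r_1(\mathsf A_{1j})\le p_j$ for all $j$. At the private receivers, they say that $R_1+R_2\le p_*$.

By the minimax theorem, the remaining conditions can be met if and only if, for every $\alpha$,
$$R_2+\min\Big\{\sum_T r_1(T)\sum_{j\in T}\alpha_j:\ 0\le r_1\le p_*\nu,\ r_1(\mathsf T_1)=R_1\Big\}\le\sum_j\alpha_jp_j.$$
By linear programming duality, the minimum equals $\max_{\beta\ge0}\big[\beta R_1-p_*\mathbb E(\beta-\sum_{j\in T}\alpha_j)^+\big]$. ∎

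**Example 1.** Take two disjoint groups of three receivers, with all $p_j=1/2$ and $R_1=R_2=R$. By symmetry and convexity, we may let each message place total rate $d_s$ on the sets $T$ of size $s$. Taking both down-sets in (4) to be $\{T:|T|\le b\}$ gives
$$\sum_{s\le b}\Big(1+\frac s3\Big)d_s\le\frac{40}{640},\ \frac{200}{640},\ \frac{310}{640},\ \frac{320}{640}\qquad(b=0,1,2,3).$$
These inequalities imply $R\le231/640$. The choice $(d_0,\dots,d_3)=(40,120,66,5)/640$ attains this value and meets the other inequalities of Remark 1. So the symmetric capacity is $231/640$. Assigning each slot to one group, with an ideal erasure code for each message, achieves only $210/640$. The cut-set bound is $240/640$.

### B. Gaussian Fading

Let $Y_j=G_jX+Z_j$ be a real channel with standard Gaussian noise and unit average input power. Power control is allowed. The gain vector $G$ is i.i.d. over time, its current value is known to all terminals, and $\mathbb E\log(1+|G_j|)<\infty$ for all $j$. As in the layered model of [16], [17], put
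$$\ell_j=\max\{0,\lfloor\log_2|G_j|\rfloor\},\qquad C_S=\sum_{\ell\ge1}\Pr\big(\{j:\ell_j\ge\ell\}=S\big).\tag{11}$$

**Theorem 2.** Assume (1). Suppose that, for each $i$, either $|N_i|\le2$ or the law of $G$ is invariant under permutations of $N_i$. If $(R_i)_i\in\mathcal R(C)$, then $((R_i-1.7)^+)_i$ is in the capacity region of the Gaussian channel. If $(R_i)_i$ is in that capacity region, then $((R_i-3.2)^+)_i\in\mathcal R(C)$.

The proof is given in the Appendix. The gap depends neither on $K$ nor on the fading law.

## VI. Is Rate-Splitting Always Enough?

It is known from [11, Example 2] that $\mathcal R(C)$ can miss capacity with three common receivers. In [1], that example is repaired by changing the coding distribution. We now show that such a repair is not always possible. Our network combines the parity relation of that example with an MDS code that is too long to exist over the link alphabet.

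**Theorem 3.** For every $k\ge1$, there is a combination network with integer link capacities, two nested messages and three common receivers that has the following property. The region $\mathcal R_{\rm SV}$, computed for blocks of $k$ channel uses and divided by $k$, is strictly smaller than the capacity region. In particular, with $k=1$, the bound of [1] is not tight.

*Proof.* *The network.* Put
$$q=2^k,\qquad d=3\binom{q+1}{2}+1,\qquad t=d-4.$$
Let $N_1=\{1,2,3\}$ and $N_2=\emptyset$. For each $a\in\{1,2,3\}$, there are $d$ unit-capacity links $E_a=(E_{a,1},\dots,E_{a,d})$ and one link $F_a$ of capacity $t$. Below, $\{a,b,c\}=\{1,2,3\}$.

- Common receiver $a$ observes $Y_a=(E_a,F_b,F_c)$. These links have total capacity $3t+4$.
- For each pair $\{a,b\}$ and each four-element set $J\subseteq[1:d]$, one private receiver observes $(E_{a,J},E_{b,J},F_1,F_2,F_3)$.

*The pair $(R_1,R_2)=(8,3t)$ is achievable.* Group the channel uses so that a unit link carries one symbol of a binary extension field with at least $d$ elements. Write $M_1=(x_1,x_2)$ with four symbols in each part, and let $x_3=x_1+x_2$. Write $M_2=(f_1,f_2,f_3)$ with $t$ symbols in each part, and send $f_a$ on $F_a$. On $E_a$, send the values at $d$ distinct points of the polynomial whose four lowest coefficients are $x_a$ and whose next $t$ coefficients are $f_a$.

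Common receiver $a$ finds $f_a$ by interpolation and observes $f_b,f_c$ directly. A private receiver observes $M_2$ and subtracts its contribution. It then interpolates $x_a$ and $x_b$ from four values each, and these determine $M_1$.

*This pair is outside the inner bound.* We measure entropies to base $q$, which accounts for the division by $k$. Take any rates and distribution satisfying (2) and (3). Define
$$Z_a=(Q,U_{\mathsf W_a}),\quad \eta_a=H(Y_a\mid Z_a),\quad \rho_a=\sum_{T\ni a}r_1(T),\quad \rho_{ab}=\sum_{T\supseteq\{a,b\}}r_1(T).$$
Inequality (3) at receiver $a$, with $\mathsf B=\mathsf W_a$, gives
$$\rho_a+\eta_a\le3t+4-R_2.\tag{12}$$

Next, let $j$ be the private receiver for $\{a,b\}$ and $J$, and take the down-set $\mathsf B=\mathsf W_j\setminus(\mathsf W_a\cup\mathsf W_b)$. The left side of (3) is $R_1-\rho_a-\rho_b+\rho_{ab}$. By (2), the variables indexed by two up-sets are conditionally independent given $Q$ and the variables indexed by their intersection. Applying this to $\mathsf W_j$ and $\mathsf W_a\cup\mathsf W_b$, we get
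$$\begin{aligned}
R_1-\rho_a-\rho_b+\rho_{ab}&\le I(U_{\mathsf B};Y_j\mid Z_a,Z_b)\le H(Y_j\mid Z_a,Z_b)\\
&\le H(E_{a,J},F_b,F_c\mid Z_a)+H(Y_b\mid F_c,Z_b)\\
&=\eta_a-H(E_a\mid E_{a,J},F_b,F_c,Z_a)+\eta_b-H(F_c\mid Z_b).
\end{aligned}\tag{13}$$
Put $\varepsilon=2(3t+4-R_2)-R_1$. From (12) and (13),
$$\rho_{ab}+H(F_c\mid Z_b)+H(E_a\mid E_{a,J},F_b,F_c,Z_a)\le\varepsilon\tag{14}$$
for every ordering $(a,b,c)$ and every $J$.

Inequality (13) also implies $R_1\le\rho_a+\eta_a+\rho_b+\eta_b$. Summing over the three pairs gives $\frac32R_1\le\sum_a(\rho_a+\eta_a)$. By Bonferroni's inequality and (14), $\sum_a\rho_a\le R_1+\sum_{a<b}\rho_{ab}\le R_1+3\varepsilon$. Therefore
$$\eta_1+\eta_2+\eta_3\ge\tfrac12R_1-3\varepsilon.\tag{15}$$

We now bound $\eta_a$ from above by a Plotkin-type count. Let $E$ be a random word in $[1:q]^d$ with $H(E\mid E_J)=0$ for all $J$. No two words in its support agree in four positions. Among any $q+1$ words, however, each position has an agreeing pair. Since $d>3\binom{q+1}{2}$, some pair would agree in four positions. So the support has at most $q$ words, and $H(E)\le1$.

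Let $\Gamma$ be the convex hull of the points $\big(H(E),\sum_JH(E\mid E_J)\big)$ over all laws of $E$. This set is compact, and it contains the corresponding pair of conditional entropies given any further random variable. Every point of $\Gamma$ with second coordinate zero has first coordinate at most one. By compactness and (14),
$$H(E_a\mid F_b,F_c,Z_a)\le1+o(1)\qquad\text{as }\varepsilon\to0,$$
uniformly over all coding distributions. Inequality (14) also gives $H(F_b,F_c\mid Z_a)\le2\varepsilon$. Hence $\eta_a\le1+o(1)$.

If admissible rate pairs converged to $(8,3t)$, then $\varepsilon$ would tend to zero, and (15) would give $3\ge4$. So $(8,3t)$ lies outside their closure. ∎

**Corollary 3.** Let $m=2$ and fix the class sizes $|N_1|$ and $|N_2|$. The region $\mathcal R_{\rm SV}$ is the capacity region of every finite-alphabet combination network with these class sizes, for every number of private receivers, if and only if $|N_1|\le2$ and $|N_2|\le2$.

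*Proof.* Sufficiency follows from Theorem 1 and Proposition 1. For necessity, suppose that $|N_1|\ge3$. Take the network of Theorem 3 with $k=1$, and fill both classes to the required sizes with receivers that observe all of its links. The code still works. The exclusion argument used (3) only at the three original common receivers and at the private receivers, and those inequalities keep the same form. ∎

**Remark 3 (Pre-encoding and block Markov coding).** Both of these schemes achieve capacity for nested messages with three common receivers [11]. By Theorem 3, their gains cannot always be reproduced by a choice of distribution in $\mathcal R_{\rm SV}$, a possibility that was raised in [1].

**Remark 4 (The meaning of exchangeability).** The network of Theorem 3 is invariant under permutations of the common receivers if the private receivers are permuted along with them. So it is essential in Definition 1 that the other receivers stay fixed.

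## VII. Conclusion

For two arbitrary groups, rate-splitting and superposition coding achieve the capacity region of the combination network whenever each class of common receivers is independent, exchangeable, or of size at most two. This includes the erasure BC with independent erasures and a state known to all terminals, for any number of receivers. With three common receivers in an unrestricted network, the scheme can fall short for every coding distribution.

Two extensions remain open here. Independent Gaussian fading with unequal laws leads in (11) to a sum of product networks, which need not satisfy Definition 1. Message sets that violate (1), such as three disjoint groups, allow two unwanted messages to align at one receiver, and the proof of Proposition 2 then no longer applies.

## Appendix: Proof of Theorem 2

We compare the Gaussian channel with a layered one by the method of Bresler and Tse [18]. The layered channel has input $\tilde X\in[0,1)$ and outputs $\tilde Y_j=\lfloor2^{\ell_j}\tilde X\rfloor$. Its mean link capacities are given by (11), and each class is exchangeable or has at most two members. By Lemma 2, its capacity region is $\mathcal R(C)$.

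*Transferring a code.* Take a reliable sequence of length-$n$ codes for one channel, with outputs $O_j$. Map their inputs symbol by symbol into the other channel, whose outputs are $O'_j$. Suppose that
$$I(M_i;O_j\mid O'_j,G^n)\le n\gamma\qquad\text{for all }i\text{ and }j\in S_i.\tag{16}$$
Fano's inequality then gives $I(M_i;O'_j\mid G^n)\ge n(R_i-\gamma)-o(n)$. Regard each block as one channel use. Give each message an independent random outer code with uniform symbols, and decode it while treating the other messages as noise. This achieves the rates $(R_i-\gamma)^+$ on the second channel. It remains to establish (16) in both directions.

Below, $U$ is uniform on $[0,1)$ and independent of everything else. For an integer-valued $A$, the entropy of $A$ equals the differential entropy of $A+U$, also conditionally.

*From the layered channel to the Gaussian channel.* Send $X=2\tilde X-1$, which meets the power constraint. If $\ell_j=0$, then $\tilde Y_j=0$. Otherwise receiver $j$ can form
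$$W=2^{\ell_j-1}(Y_j/G_j+1)=2^{\ell_j}\tilde X+2^{\ell_j-1}Z_j/G_j.$$
The noise term has variance at most $1/4$. Hence $\tilde Y_j+U-W$ has second moment at most $\frac1{12}+\frac14+\frac14=\frac7{12}$. It follows that
$$H(\tilde Y_j\mid Y_j,G)\le\tfrac12\log_2\big(2\pi e\cdot\tfrac7{12}\big)<1.7$$
in every slot. This gives (16) with $\gamma=1.7$.

*From the Gaussian channel to the layered channel.* Let $A=\lfloor X\rfloor$ and send $\tilde X=X-A$. Since $|A+\frac12|\le|X|+\frac12$, the time average of $\mathbb E(A+U)^2$ is at most $\frac94+\frac1{12}=\frac73$. Hence
$$H(A^n)\le\tfrac n2\log_2\big(2\pi e\cdot\tfrac73\big)<2.7n.$$
Given $A$, $\tilde Y_j$ and $G$, the signal $G_jX$ lies in a known interval of length $|G_j|2^{-\ell_j}<2$. So the conditional variance of $Y_j$ is at most $2$, and
$$I(M_i;Y_j^n\mid\tilde Y_j^n,G^n)\le H(A^n)+I(X^n;Y_j^n\mid A^n,\tilde Y_j^n,G^n)\le2.7n+0.5n.$$
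This is (16) with $\gamma=3.2$. ∎
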